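# THE GAP BETWEEN STRUCTURED AND UNSTRUCTURED RESTRICTED EIGENVALUE CONDITIONS FOR MATRIX NORMAL COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The structured Lasso of Zhao and Leng (2014) is analyzed under a structured restricted eigenvalue condition that is weaker than the usual one. We determine how much weaker it is for matrix normal covariates, where a condition is said to hold if its population constant is positive. The structured condition of order $s$ and cone parameter $L\ge1$ holds exactly when the row and column covariances each satisfy the usual condition. For $1\le k\le L$, it implies the usual condition with cone parameter $k$ up to order $\min\{s,cL^6k^{-4}\log(2L)\}$. This is optimal apart from the absolute constant $c$, however large $s$ is. For $L=k=1$ the exact order is $\min(s,7)$. We also bound the error of the structured Lasso under conditions on the two covariances alone. When the rank-one coefficient is perturbed, we construct designs on which the large-sample $\ell_1$ error of the Lasso exceeds that of the structured Lasso by a factor of order $s_0^{1/4}$, where $s_0$ is the number of active cells.

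*Key words and phrases:* Grothendieck's inequality, Kronecker product, matrix covariates, null space property, restricted eigenvalues, structured Lasso.

## 1. Introduction

When each observation carries a $p\times q$ matrix of covariates, a parsimonious model for a scalar response is
$$Y_i=\alpha^TX_i\beta+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$
with $\alpha$ and $\beta$ sparse. One can vectorize $X_i$ and apply the Lasso (Tibshirani (1996)), whose standard analysis rests on the restricted eigenvalue (RE) condition of Bickel, Ritov, and Tsybakov (2009). Zhao and Leng (2014) minimized the same criterion over rank-one matrices. Their estimator, the structured Lasso, needs the RE inequality only for differences of rank-one matrices. They called this the structured RE (SRE) condition.

The advantage they established for SRE is small. They derived the sample versions of both conditions from the same assumption, the unstructured RE condition on the covariance of $\mathrm{vec}(X_i)$. For sparsity $s_0$, their two sample sizes have leading terms proportional to $\log\max(p^{2s_0}q,pq^{2s_0})$ and $\log (pq)^{2s_0}$, whose ratio is at most two. How far apart can the two conditions be?

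For an arbitrary covariance this is easy, since its null space can be spanned by any sparse matrix of rank three. We study matrix normal covariates, the standard model for such data and the one used in the simulations of Zhao and Leng. Their covariance is a Kronecker product, so its null space is dictated by those of the two factors.

Several properties are known to pass from two matrices to their Kronecker product. Jokar and Mehrmann (2009) computed the spark and coherence of the product. Together with Duarte and Baraniuk (2012), their work shows that restricted isometry is inherited with no loss of order, and Roth et al. (2018) extended this to hierarchical sparsity. Restricted isometry is, however, strictly stronger than the null space property (Cahill, Chen, and Wang (2016)). Assuming only the null space property of the factors, Friedland, Li, and Schonfeld (2014) recovered sparse arrays by a sequence of $\ell_1$ problems, one mode at a time. None of these results determines the order of the null space property, or of the RE condition, that the product inherits.

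We show that SRE is inherited with no loss of order or cone parameter, while the inherited order of RE stops growing. Passing from cone parameter $L$ to cone parameter $k\in[1,L]$, it stops at
$$\frac{L^6\log(2L)}{k^4},$$
up to absolute constants. The examples exploit the classical fact that the projective tensor norm does not respect subspaces, in the quantitative form due to Grothendieck (1953); see Pisier (2012). The usual square Hadamard pattern gives only $L^8k^{-4}$. The optimal examples use long rectangular patterns, and the matching positive result requires a dual certificate for every sparse sign pattern.

Section 2 defines the conditions, and Section 3 states the results. Section 4 develops the certificates and Section 5 the examples. Section 6 is a discussion, and the proofs are in the Appendix.

## 2. Matrix Normal Designs

Let $A$ and $B$ be real matrices with $p\ge2$ and $q\ge2$ columns, all of unit length. The *design* $(A,B)$ has covariates $X_i=A^T\tilde X_iB$, where the $\tilde X_i$ have i.i.d. $N(0,1)$ entries. Thus $\mathrm{vec}(X_i)$ has covariance $\Sigma=B^TB\otimes A^TA$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the covariates. Let $S_\alpha,S_\beta$ be the supports of $\alpha,\beta$, with sizes $p_0,q_0\ge1$, and put $s_0=p_0q_0$.

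For a matrix, $\|\cdot\|_1$ is the sum of the absolute entries, $|\cdot|_\infty$ the largest absolute entry, and $\|\cdot\|_F$ the Frobenius norm. The Lasso $\hat\Theta_{las}$ minimizes
$$\frac1n\sum_{i=1}^n\big(Y_i-\langle X_i,M\rangle\big)^2+\lambda_n\|M\|_1 \tag{2.1}$$
over all $M\in R^{p\times q}$. The structured Lasso $\hat\Theta_{str}=\hat\alpha\hat\beta^T$ is a global minimizer of (2.1) over matrices of rank at most one.

**RE condition** ($RE(s,L)$). A matrix $M$ satisfies $RE(s,L)$ if
$$\min_{1\le|S|\le s}\ \min_{\substack{u\ne0\\ \|u_{S^c}\|_1\le L\|u_S\|_1}}\frac{\|Mu\|_2}{\|u_S\|_2}>0. \tag{2.2}$$
The design satisfies $RE(s,L)$ if $M=B\otimes A$ does. This is assumption (4.1) of Zhao and Leng (2014).

**Structured RE condition** ($SRE(s,L)$). The design satisfies $SRE(s,L)$ if (2.2) holds for $M=B\otimes A$ when $u=\mathrm{vec}(U)$ is restricted to $\mathrm{rank}(U)\le2$.

This is the population form of Zhao and Leng's condition, required for all values of the true parameter. Note that $\|\Sigma^{1/2}u\|_2=\|AUB^T\|_F$. By compactness, each condition says exactly that no nonzero null vector of the permitted type lies in one of the cones. In particular, $RE(s,1)$ is the null space property, which characterizes recovery of all $s$-sparse vectors by $\ell_1$ minimization (see Cohen, Dahmen, and DeVore (2009)).

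Let $\mathbb V$ be the matrix with rows $\mathrm{vec}(X_i)^T$. Its null space contains that of $\Sigma$, so a condition that fails in the population fails for every sample size.

For error bounds we use the following form of the compatibility condition (van de Geer and Bühlmann (2009)) on a set $S$, with $0<\phi\le1$:
$$\|u_S\|_1\le\frac{\|u_{S^c}\|_1}{L}+\frac{\sqrt{|S|}}{\phi}\,\|Mu\|_2\quad\text{for all }u. \tag{2.3}$$

## 3. Theoretical Properties

### 3.1. The gap between the conditions

**Theorem 1.** *Let $L\ge1$. A matrix normal design satisfies $SRE(s,L)$ if and only if both $A$ and $B$ satisfy $RE(s,L)$.*

Requiring SRE for all parameter values therefore costs almost nothing. If it holds at a single $(\alpha,\beta)$, then taking $U=\nu he_1^T-\alpha\beta^T$ with $Ah=0$ and $\nu\to\infty$ shows that $A$ satisfies $RE(s,L')$ for every $L'<L$. The same holds for $B$.

Our main result describes what happens without the rank restriction.

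**Theorem 2.** *There are absolute constants $c,C>0$ for which the following hold. Let $1\le k\le L$ and $\omega=L^6k^{-4}\log(2L)$.*

(i) *A matrix normal design satisfying $SRE(s,L)$ satisfies $RE(t,k)$ whenever $t\le s$ and $t\le\max(1,c\omega)$.*

(ii) *There is an integer $t\le C\omega$ such that, for every $s$, some matrix normal design satisfies $SRE(s,L)$ but not $RE(t,k)$. Its factors satisfy* (2.3) *for all $|S|\le s$, and $p,q\le C's$, where $\phi$ and $C'$ depend only on $L$ and $k$.*

With the same cone on both sides, the inherited order stops at a multiple of $L^2\log(2L)$. For the null space property it stops at a multiple of $L^6\log(2L)$. When $L$ is near one, the order can be found exactly.

**Theorem 3.** *A matrix normal design satisfying $SRE(s,1)$ satisfies $RE(\min(s,7),1)$. For every $s$ and every $1\le L<2/\sqrt3$, some matrix normal design satisfies $SRE(s,L)$ but not $RE(8,1)$.*

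By Theorem 1, these results also give the order that a Kronecker product of sensing matrices inherits from its factors.

### 3.2. Bounds on the estimation error

The structured Lasso does not need the unstructured assumption on $\Sigma$.

**Theorem 4.** *In model* (1.1) *with a matrix normal design, suppose $A$ satisfies* (2.3) *on $S_\alpha$ and $B$ satisfies* (2.3) *on $S_\beta$, with $L=12$. There is an absolute constant $C$ such that, if $n\ge C\phi^{-4}s_0\log(pq)$ and $\lambda_n> C\sigma\sqrt{\log(pq)/n}$, then with probability at least $1-1/(pq)$,*
$$\|\hat\Theta_{str}-\alpha\beta^T\|_1\le C\phi^{-4}\lambda_ns_0.$$

Take the designs of Theorem 2(ii) with $L=12$ and $k=3$. On them the structured Lasso has error $O(\lambda_ns_0)$ with absolute constants, for arbitrarily large $s_0$. Yet the population assumption of Zhao and Leng fails beyond an absolute order.

The gap also separates the two estimators when the coefficient is only approximately of rank one, as in Models 3 and 4 of Zhao and Leng (2014). Consider
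$$Y_i=\langle X_i,\Theta\rangle+\varepsilon_i,\qquad\Theta=\alpha\beta^T+\Gamma. \tag{3.1}$$

**Theorem 5.** *In model* (3.1)*, fix $\Theta$ and a matrix normal design satisfying $SRE(s_0,3)$. Let $n\to\infty$ with $0<\lambda_n\to0$. The following hold almost surely.*

(i) $\limsup\|\hat\Theta_{las}-\Theta\|_1\le(3+s_0^{1/4})\|\Gamma\|_1$.

(ii) *If $p_0=q_0\ge4$ is a power of two, then the design, $\alpha$, $\beta$ and $\Gamma\ne0$ can be chosen so that*
$$\lim\|\hat\Theta_{str}-\Theta\|_1=\|\Gamma\|_1,\qquad \lim\|\hat\Theta_{las}-\Theta\|_1\ge\|\alpha\beta^T\|_1\ge\frac{s_0^{1/4}}{46}\|\Gamma\|_1 .$$
*Here $\hat\Theta_{str}\to\alpha\beta^T$, while the limit of $\hat\Theta_{las}$ vanishes on half of $S_\alpha\times S_\beta$.*

Under $RE(s_0,3)$ the factor in (i) would be 4. The worst-case price for the Lasso of assuming only SRE is thus of order $s_0^{1/4}$. When $\Gamma=0$, part (i) shows that the Lasso remains consistent.

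## 4. Certificates for the RE Condition

Suppose $A$ and $B$ satisfy $RE(s,L)$ with $L\ge1$. By compactness there is $0<\rho<1/L$ such that
$$\|u_S\|_1\le\rho\|u_{S^c}\|_1\quad\text{for all }|S|\le s\text{ and all null vectors }u\text{ of }A\text{ or of }B. \tag{4.1}$$
Fix a set $S$ of rows and a set $T$ of columns, each of size at most $s$, and list them first. Let $R_A=(\ker A)^\perp$ and $R_B=(\ker B)^\perp$. Call a $p\times q$ matrix
$$\begin{pmatrix}W&Q\\P&D\end{pmatrix},\qquad W\in R^{S\times T}, \tag{4.2}$$
*admissible* if its columns lie in $R_A$ and its rows lie in $R_B$. Admissible matrices are those of the form $A^TMB$. Hence, if $AUB^T=0$ and $U_{out}$ denotes the part of $U$ outside $S\times T$,
$$|\langle W,U_{S\times T}\rangle|\le\max(|P|_\infty,|Q|_\infty,|D|_\infty)\,\|U_{out}\|_1. \tag{4.3}$$
The task is to complete a given sign pattern $W$ to an admissible matrix whose other entries are small.

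Call $P$ a *column extension* of $W$ if the columns of $\binom WP$ lie in $R_A$. Call $Q$ a *row extension* if the rows of $(W\ \ Q)$ lie in $R_B$. Below, $\epsilon$ and $\epsilon'$ are uniform on $\{\pm1\}^S$ and $\{\pm1\}^T$, and length means Euclidean norm.

**Lemma 1.** *For $x\in R^S$ and $y\in R^T$ there are vectors $F(x)$ and $G(y)$ such that $(x,F(x))\in R_A$, $(y,G(y))\in R_B$, $\|F(x)\|_\infty\le\rho\|x\|_\infty$ and $\|G(y)\|_\infty\le\rho\|y\|_\infty$. The matrices*
$$\Phi=\mathbb E[F(\epsilon)\epsilon^T],\qquad\Psi=\mathbb E[\epsilon'G(\epsilon')^T]$$
*are column and row extensions of the identity. The rows of $\Phi$ and the columns of $\Psi$ have length at most $\rho$.*

Lemma 1 supplies small blocks $P$ and $Q$. The difficulty is the corner $D$, which must be consistent with both. Our first tool is a regularized form of the skeleton formula (Goreinov, Tyrtyshnikov, and Zamarashkin (1997)).

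**Lemma 2.** *Let $P$ and $Q$ be column and row extensions of any matrix $W$. If the rows of $P$ and the columns of $Q$ have length at most $\rho\mu$, where $\mu>0$, then* (4.2) *is admissible for some $D$ with $|D|_\infty\le2\rho^2\mu$.*

This handles patterns with few rows and few columns. The second tool allows many columns, provided each is short.

**Lemma 3.** *Let $a\ge1$, $d>0$, $|T|\le t$ and $\mu=2\sqrt{d\log(2t)}$. Suppose $W$ has entries in $\{0,\pm1\}$, with at most $d$ nonzero entries per column. Then there is an admissible matrix* (4.2) *in which $P$ vanishes on the zero columns of $W$, the columns of $Q$ have length at most $\rho\mu$, and*
$$|P|_\infty\le\rho a,\qquad|D|_\infty\le\rho^2\big(\mu+12a\,e^{9d/a^2}\big).$$

The bound on $D$ has a spare factor $\rho$, which lets $d$ be as large as a multiple of $a^2\log L$. This is the source of the logarithm in Theorem 2.

## 5. Examples

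All our examples come from identities of the form
$$x^TZy=\sum_{j=1}^{r'}g_j(x)y_j+\sum_lw_lf_l(x)f_l'(y),\qquad x\in\{\pm1\}^r,\ y\in\{\pm1\}^{r'}, \tag{5.1}$$
where $|g_j|\le\tau$, the second sum is finite, and $f_l,f_l'$ take values in $\{\pm1\}$.

**Lemma 4.** *Suppose* (5.1) *holds, and let $\ell>L\ge1$. For every $s$ there is a design with the following properties.*

(a) *The first $r$ columns of $A$ are orthonormal, as are the first $r'$ columns of $B$.*

(b) *Both factors satisfy $RE(s,L)$, both satisfy* (2.3) *for all $|S|\le s$, and $p,q\le C's$. Here $\phi$ and $C'$ depend only on $r,r',\ell,L$.*

(c) *There is a matrix $U$ with $AUB^T=0$ whose leading $r\times r'$ block is $Z$ and whose other entries have $\ell_1$ norm at most $\ell r'\tau+\ell^2\sum_l|w_l|$.*

We obtain such identities from the dual form of Grothendieck's inequality, whose real constant is less than 2 (Krivine (1979)). It states that for finite families of Euclidean vectors $(h_x)$ and $(h'_y)$, there are sign-valued functions $f_l,f'_l$ with
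$$\langle h_x,h'_y\rangle=\sum_lw_lf_l(x)f'_l(y),\qquad\sum_l|w_l|\le2\max_x\|h_x\|_2\max_y\|h'_y\|_2. \tag{5.2}$$
For Theorem 2(ii), $Z$ is a random sign matrix with about $(L/k)^2\log(2L)$ rows and $L^4/k^2$ columns. The first sum in (5.1) absorbs a truncation of $Z^Tx$, and (5.2) is applied only to the remainder.

### 5.1. A pattern with eight cells

Let
$$Z=\begin{pmatrix}1&1&1\\1&1&-1\\1&-1&0\end{pmatrix}. \tag{5.3}$$
On $\{\pm1\}^3$ define $\xi=(x_1+x_2)/2$, $\eta=(x_1-x_2)/2$, $\xi_*=|\xi|x_3$ and $\eta_*=|\eta|x_3$. Use primes for the same functions of $y$. Since $x_3=\xi_*+\eta_*$,
$$x^TZy=4\xi\xi'+2\eta y_3+2x_3\eta'=2(\xi\xi'+\eta\eta_*')+2(\xi\xi'+\eta_*\eta')+2(\xi_*\eta'+\eta\xi_*').$$
Each of the last three terms has the form
$$2(b_1b_1'+b_2b_2')=(b_1+b_2)(b_1'+b_2')+(b_1-b_2)(b_1'-b_2').$$
At every point, one of $b_1,b_2$ is zero and the other is $\pm1$, and likewise for $b_1',b_2'$. So (5.1) holds with $\tau=0$ and $\sum|w_l|=6$, whereas $\|Z\|_1=8$.

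## 6. Discussion

For matrix normal covariates, the structured condition can hold at an arbitrarily large order while the unstructured one fails at an order fixed by the cone parameters. Theorem 2 identifies that order up to constants throughout the range $1\le k\le L$.

The examples are singular, but the gap persists without singularity. Replace each covariance factor by $(1-\delta)$ times itself plus $\delta I$. The structured constant in (2.2) is then at least $1-\delta$ times its former value, while the unstructured constant tends to zero with $\delta$.

Our constructions use many strongly correlated covariates, and the constant $C'$ in Lemma 4 is doubly exponential in the dimensions of $Z$. We do not know the smallest dimensions in which the gap appears. Nor have we shown that the Lasso violates the bound of Theorem 4 when the coefficient has rank exactly one. In Theorem 5(ii) the data cannot distinguish $\Theta$ from the limit of the Lasso, and it is the rank-one information that resolves the ambiguity.

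## Appendix: Proofs

**Proof of Theorem 1.** Applying SRE to $he_1^T$ and $e_1g^T$, with $Ah=0$ and $Bg=0$, gives the condition on the factors.

Conversely, assume (4.1). Let $\mathrm{rank}(U)\le2$, $AUB^T=0$, and let $\Omega$ be a set of at most $s$ cells. Since $\rho L<1$, it suffices to prove $\|U_\Omega\|_1\le\rho\|U_{\Omega^c}\|_1$. If $AU=0$ or $UB^T=0$, this follows by summing (4.1) over columns or rows.

Otherwise write $U=M_1M_2^T$, where $M_1$ and $M_2$ have two columns. The matrices $AM_1$ and $BM_2$ are nonzero and $(AM_1)(BM_2)^T=0$, so both have rank one. After a change of basis in $R^2$, we have $U=hy^T+xg^T$ with $Ah=0$ and $Ax\ne0$. It follows that $Bg=0$.

Let $S$ and $T$ be the rows and columns met by $\Omega$. Put $H_1=-\mathrm{sign}(h_{S^c})h_S^T/\|h_{S^c}\|_1$, or $H_1=0$ if $h=0$, and define $H_2$ from $g$ and $T$ in the same way. By (4.1) these are well defined, and their rows have $\ell_1$ norm at most $\rho$. Let $W$ equal $\mathrm{sign}(U)$ on $\Omega$ and zero elsewhere, and set
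$$\tilde W=\binom I{H_1}W\,(I\ \ H_2^T).$$
Then $h^T\tilde W=0$ and $\tilde Wg=0$, so $\langle\tilde W,U\rangle=0$. The entries of $\tilde W$ outside $\Omega$ are at most $\rho$ in absolute value, which gives the inequality. ∎

**Proof of Lemma 1.** By (4.1), the functional $u_{S^c}\mapsto-x^Tu_S$ is well defined on $\{u_{S^c}:Au=0\}$ and has norm at most $\rho\|x\|_\infty$ with respect to $\ell_1$. A Hahn–Banach extension gives $F(x)$.

The columns of $\binom I\Phi=\mathbb E\big[\binom{\epsilon}{F(\epsilon)}\epsilon^T\big]$ lie in $R_A$. The coordinates of $\epsilon$ are orthonormal random variables, so Bessel's inequality bounds the length of each row of $\Phi$ by $\rho$. The argument for $G$ and $\Psi$ is the same. ∎

**Proof of Lemma 2.** Let
$$M=\begin{pmatrix}W&\mu I\\\mu I&-W^T\end{pmatrix}.$$
Then $MM^T=\mathrm{diag}(WW^T+\mu^2I,\ W^TW+\mu^2I)$, so $M^{-1}$ exists and has operator norm at most $1/\mu$. The product
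$$\begin{pmatrix}W&\mu I\\P&\mu\Phi\end{pmatrix}M^{-1}\begin{pmatrix}W&Q\\\mu I&\mu\Psi\end{pmatrix}$$
is admissible, because its left factor has columns in $R_A$ and its right factor has rows in $R_B$. Since $(W\ \ \mu I)M^{-1}=(I\ \ 0)$ and $M^{-1}\binom W{\mu I}=\binom I0$, it has the prescribed blocks $W$, $P$ and $Q$.

The rows of $(P\ \ \mu\Phi)$ and the columns of $\binom Q{\mu\Psi}$ have length at most $\sqrt2\rho\mu$. Hence $|D|_\infty\le2\rho^2\mu$. ∎

**Proof of Lemma 3.** We first show that a sum $z$ of $m\ge1$ independent random signs satisfies
$$\mathbb P(|z|\ge m/a)\ge\tfrac1{12}e^{-9m/a^2}. \tag{A.1}$$
If $a\le3$, the probability is at least $2^{-m}$, which suffices. If $m\le a^2/2$, it is at least $\mathbb P(z^2\ge m/2)\ge1/12$ by the Paley–Zygmund inequality. In the remaining case, tilt each sign to have mean $3/a$. By Chebyshev's inequality, the tilted probability of $z\ge m/a$ is at least $1-a^2/(4m)\ge1/2$. The likelihood ratio has second moment $(1+9/a^2)^m$, so (A.1) follows from the Cauchy–Schwarz inequality.

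Let column $j$ of $W$ have $d_j$ nonzero entries. Put $z_j=(W^T\epsilon)_j$, $\mathcal A_j=\{|z_j|\ge d_j/a\}$ and
$$\psi_j=\frac{d_j\,\mathrm{sign}(z_j)\,1_{\mathcal A_j}}{\mathbb E[|z_j|1_{\mathcal A_j}]},$$
with $\psi_j=0$ if $d_j=0$. Then $\mathbb E|\psi_j|\le a$, and $|\psi_j|\le a/\mathbb P(\mathcal A_j)\le12ae^{9d/a^2}$. Also $\mathbb E[z_j\psi_j]=d_j$, so symmetry among the summands of $z_j$ gives $\mathbb E[\epsilon\psi^T]=W$.

Define
$$P=\mathbb E[F(\epsilon)\psi^T],\qquad Q=\mathbb E[\epsilon\,G(W^T\epsilon)^T].$$
Then $P$ has the stated properties, and $Q$ is a row extension of $W$. By Bessel's inequality, each column of $Q$ has squared length at most $\rho^2\mathbb E\max_jz_j^2$. The sub-Gaussian bound $\mathbb E\exp\{z_j^2/(4d)\}\le\sqrt2$ and Jensen's inequality give $\mathbb E\max_jz_j^2\le4d\log(2t)=\mu^2$.

Both terms of
$$\binom I\Phi(W\ \ Q)+\mathbb E\left[\binom0{F(\epsilon)-\Phi\epsilon}\big(\psi^T\ \ G(\psi)^T\big)\right]$$
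are admissible. Their sum has blocks $W$, $Q$, $P$ and
$$D=\Phi Q+\mathbb E[(F(\epsilon)-\Phi\epsilon)G(\psi)^T].$$
We have $|\Phi Q|_\infty\le\rho^2\mu$. Each coordinate of $F(\epsilon)-\Phi\epsilon$ is the residual from an orthogonal projection of a coordinate of $F(\epsilon)$, so its $L_2$ norm is at most $\rho$. Together with $\|G(\psi)\|_\infty\le12\rho ae^{9d/a^2}$, this bounds the second term of $D$. ∎

**Proof of Theorem 2(i).** By Theorem 1, (4.1) holds. Put $a=L/k$. Let $\Omega$ have at most $t$ cells, meeting rows $S$ and columns $T$, and let $W$ be any sign pattern on $\Omega$, extended by zero. It suffices to find an admissible matrix (4.2) with
$$|P|_\infty,\ |Q|_\infty,\ |D|_\infty\le\rho a. \tag{A.2}$$
Indeed, (4.3) then gives $\|U_\Omega\|_1\le\rho a\|U_{\Omega^c}\|_1$ for every null matrix $U$, and $\rho a<1/k$.

For $t=1$, use the outer product of two vectors from Lemma 1. Taking $c$ small, this settles all $L<56^2$. It remains to prove (A.2) when
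$$L\ge56^2,\qquad t\le\frac{a^4L^2\log L}{288}.$$

Put $d=a^2(\log L)/18$. Call a row or column *heavy* if it has more than $d$ nonzero entries. There are at most $t/d\le(aL/4)^2$ heavy rows, and the same bound holds for columns. Since $2t\le L^7$, the quantities in Lemma 3 satisfy
$$\mu^2\le\tfrac{14}9a^2\log^2L\le a^2L,\qquad e^{9d/a^2}=\sqrt L.$$

Let $W_1$ be $W$ with its heavy columns set to zero, and $W_2$ be $W$ with its heavy rows set to zero. Apply Lemma 3 to $W_1$, and its transposed version to $W_2$. This gives admissible matrices with blocks $(W_i,P_i,Q_i,D_i)$, $i=1,2$, such that:

- $|P_1|_\infty\le\rho a$, and $P_1$ vanishes on the heavy columns;
- $|Q_2|_\infty\le\rho a$, and $Q_2$ vanishes on the heavy rows;
- the columns of $Q_1$ and the rows of $P_2$ have length at most $\rho a\sqrt L$;
- $|D_1|_\infty,|D_2|_\infty\le13\rho^2a\sqrt L$.

Applying $F$ to each heavy column gives a column extension $P_0$ of $W-W_1$, supported on the heavy columns, with $|P_0|_\infty\le\rho$. Its rows have length at most $\rho aL/4$. In the same way we obtain a row extension $Q_0$ of $W-W_2$.

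Now $P_3=P_0-P_2$ and $Q_3=Q_0-Q_1$ are column and row extensions of $W_3=W-W_1-W_2$. Lemma 2 completes them with a block satisfying $|D_3|_\infty\le2\rho^2a(L/4+\sqrt L)$.

Add the three admissible matrices. The leading block is $W$, and the side blocks are $P=P_1+P_0$ and $Q=Q_2+Q_0$. The summands in each have disjoint supports, so $|P|_\infty,|Q|_\infty\le\rho a$. Finally,
$$|D|_\infty\le\rho^2a\big(28\sqrt L+L/2\big)\le\rho^2aL\le\rho a .$$
This proves (A.2). ∎

**Proof of Lemma 4.** We construct $A$; the construction of $B$ uses $r'$ in place of $r$. Let $\mathcal H$ be $L_2(\{\pm1\}^r)$ under the uniform law, and let $\mathcal F$ be the set of all sign-valued functions on $\{\pm1\}^r$. Take the least positive integer $m$ for which
$$\delta=1-\frac L\ell-\frac{(L+1)s}{m}>0.$$
The columns of $A$ are the following vectors in $\mathcal H\oplus R^{\mathcal F\times\{1,\ldots,m\}}$: the coordinate functions $x_1,\ldots,x_r$, and
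$$a_{f,v}=\frac f\ell+\gamma\Big(e_{f,v}-\frac1m\sum_{v'=1}^me_{f,v'}\Big),\qquad f\in\mathcal F,\ 1\le v\le m,$$
where $\gamma=\{(1-\ell^{-2})/(1-m^{-1})\}^{1/2}$. They have unit length, (a) holds, and $p=r+m|\mathcal F|\le C's$.

Write $u=(u',u'')$, where $u'\in R^r$, and put $\bar u_f=\sum_vu_{f,v}$. Then
$$\|Au\|_2^2=\Big\|\sum_iu_ix_i+\frac1\ell\sum_f\bar u_ff\Big\|_{\mathcal H}^2+\gamma^2\sum_{f,v}\Big(u_{f,v}-\frac{\bar u_f}m\Big)^2.$$
Evaluate the function in the first term at a sign vector of $u'$, and apply the Cauchy–Schwarz inequality to the second term. For $|S|\le s$ this gives
$$\|u'\|_1\le\frac{\|u''\|_1}\ell+2^{r/2}\|Au\|_2,\qquad\|u''_S\|_1\le\frac sm\|u''\|_1+\frac{\sqrt{|S|}}\gamma\|Au\|_2.$$
Therefore
$$\begin{aligned}L\|u_S\|_1-\|u_{S^c}\|_1&\le L\|u'\|_1+(L+1)\|u''_S\|_1-\|u''\|_1\\&\le-\delta\|u''\|_1+L\Big(2^{r/2}+\frac{2\sqrt{|S|}}\gamma\Big)\|Au\|_2.\end{aligned}$$
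As $\gamma^2\ge1-\ell^{-2}$, this proves (2.3) with $\phi$ independent of $s$. A nonzero null vector has $u''\ne0$, so it also proves $RE(s,L)$.

For (c), note that $f=(\ell/m)\sum_va_{f,v}$, and that a function bounded by one is a convex combination of members of $\mathcal F$. Hence every $g\in\mathcal H$ equals $Au_A(g)$ for some $u_A(g)$ that vanishes on the first $r$ coordinates and has $\|u_A(g)\|_1\le\ell\max|g|$. Define $u_B$ similarly. With $Z$ padded by zeros, set
$$U=Z-\sum_ju_A(g_j)e_j^T-\sum_lw_lu_A(f_l)u_B(f'_l)^T.$$
The equation $AUB^T=0$ is the identity (5.1), and the norm bound is the triangle inequality. ∎

**Proof of Theorem 2(ii).** Set
$$\ell=2L,\qquad r'=\Big\lceil\frac{64\ell^4}{k^2}\Big\rceil,\qquad r=\Big\lceil\frac{8\ell^2}{k^2}\log(2r')\Big\rceil,\qquad\tau=\frac{kr}{2\ell}.$$
Then $t=rr'\le C\omega$ and $2e^{-\tau^2/(2r)}\le1/r'$.

Let $Z$ be an $r\times r'$ matrix of independent random signs. Let $g_j(x)$ be $(Z^Tx)_j$ clipped to $[-\tau,\tau]$, and put $h_j(x)=(Z^Tx)_j-g_j(x)$. For a fixed sign vector $x$ and $v>0$, Hoeffding's inequality gives
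$$\mathbb P\big(h_j(x)^2>4rv\big)\le2\exp\Big\{-\frac{(\tau+2\sqrt{rv})^2}{2r}\Big\}\le\frac{e^{-2v}}{r'}.$$
Thus $\mathbb E\exp\{h_j(x)^2/(4r)\}\le1+1/r'$. The columns of $Z$ are independent, so
$$\mathbb E\sum_{x\in\{\pm1\}^r}\exp\Big\{\frac{\|h(x)\|_2^2}{4r}\Big\}\le2^re\le e^r,$$
using $r\ge4$. Fix a $Z$ for which $\|h(x)\|_2\le2r$ for every $x$.

Applying (5.2) to $\langle h(x),y\rangle$ gives (5.1) with $\sum|w_l|\le4r\sqrt{r'}$. Lemma 4 then provides a null matrix whose leading block has $\ell_1$ norm $rr'$ and whose other entries have $\ell_1$ norm at most
$$\ell r'\tau+4\ell^2r\sqrt{r'}\le\frac{krr'}2+\frac{krr'}2=krr'.$$
So $RE(t,k)$ fails. The remaining claims follow from Lemma 4(b) and Theorem 1. ∎

**Proof of Theorem 3.** For the example, apply Lemma 4 to (5.3) with $L<\ell<2/\sqrt3$. The null matrix has $\ell_1$ norm 8 on eight cells and at most $6\ell^2<8$ elsewhere. The design satisfies $SRE(s,L)$ by Theorem 1.

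For the positive statement, (4.1) holds with $\rho<1$. Let $|\Omega|\le\min(s,7)$, and regard $\Omega$ as the edge set of a bipartite graph on its rows $S$ and columns $T$. We claim that deleting some one vertex leaves a forest.

Repeatedly discard vertices of degree at most one, which does not affect cycles. What remains has at most three vertices on each side. If one side has at most two, deleting a vertex of that side destroys any cycles. Otherwise delete a row of largest degree. The other two rows have degree two. If they formed a cycle, the third column would have had degree at most one, a contradiction. This proves the claim.

By symmetry, suppose the deleted vertex is a row $i_0$. Let $AUB^T=0$, and choose signs $\sigma_{ij}$ with $\sigma_{ij}U_{ij}=|U_{ij}|$. On the forest there are signs $x_i$, $i\ne i_0$, and $y_j$ with $x_iy_j=\sigma_{ij}$ on every edge. Put $x_{i_0}=0$, and choose a sign vector $y'$ agreeing with $\sigma$ on the cells of $\Omega$ in row $i_0$.

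Let $\tilde x_\pm$, $\tilde y$, $\tilde y'$ be the extensions of $x\pm e_{i_0}$, $y$, $y'$ given by Lemma 1. The matrix
$$\tfrac12(\tilde x_++\tilde x_-)\tilde y^T+\tfrac12(\tilde x_+-\tilde x_-)\tilde y'^T$$
is admissible and equals $\sigma$ on $\Omega$. Since $|b+b'|+|b-b'|=2\max(|b|,|b'|)$, its entries are bounded by one on $S\times T$ and by $\rho$ elsewhere. Hence
$$\|U_\Omega\|_1\le\|U_{\Omega^c}\|_1-(1-\rho)\|U_{out}\|_1.$$
If $\|U_{\Omega^c}\|_1\le\|U_\Omega\|_1$, then $U_{out}=0$. By (4.1), the columns of $A$ in $S$ are linearly independent, as are those of $B$ in $T$. Thus $U=0$. ∎

**Proof of Theorem 4.** Let $\Omega=S_\alpha\times S_\beta$, $U=\hat\Theta_{str}-\alpha\beta^T$ and $u=\mathrm{vec}(U)$. Theorem 1 of Raskutti, Wainwright, and Yu (2010), for a Gaussian design with unit variances, states that
$$\frac{\|\mathbb Vv\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}v\|_2-9\sqrt{\frac{\log(pq)}n}\,\|v\|_1\quad\text{for all }v, \tag{A.3}$$
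with probability at least $1-c_1e^{-c_2n}$, where $c_1,c_2>0$ are absolute. For $C$ large, Gaussian tail bounds show that (A.3) and $\|\mathbb V^T\varepsilon\|_\infty/n\le\lambda_n/4$ hold together with the stated probability. On this event, optimality in (2.1) gives
$$\frac{\|\mathbb Vu\|_2^2}n\le\frac{\lambda_n}2\big(3\|U_\Omega\|_1-\|U_{\Omega^c}\|_1\big). \tag{A.4}$$

By duality, (2.3) provides for each $x\in\{\pm1\}^{S_\alpha}$ a vector $w$ with $\|w\|_2\le\sqrt{p_0}/\phi$ such that $A^Tw$ equals $x$ on $S_\alpha$ and is bounded by $1/12$ elsewhere. Take the corresponding $w'$ for $y\in\{\pm1\}^{S_\beta}$. Expanding $w^TAUB^Tw'$ gives
$$x^TU_\Omega y\le\sqrt{s_0}\,\phi^{-2}\|AUB^T\|_F+\|U_{\Omega^c}\|_1/12.$$

The column space of $U_\Omega$ has dimension at most two. By Auerbach's lemma and the Hahn–Banach theorem, $U_\Omega=\sum_{l\le2}b_lv_l^TU_\Omega$ with $\|b_l\|_1\le1$ and $\|v_l\|_\infty\le1$. Hence $\|U_\Omega\|_1\le2\max_{x,y}x^TU_\Omega y$. Since (A.4) gives $\|U_{\Omega^c}\|_1\le3\|U_\Omega\|_1$, we obtain
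$$\|U\|_1\le4\|U_\Omega\|_1\le16\sqrt{s_0}\,\phi^{-2}\|AUB^T\|_F.$$
With (A.3) and the assumed sample size, this yields $\|\mathbb Vu\|_2/\sqrt n\ge\phi^2\|U\|_1/(128\sqrt{s_0})$. Substitution in (A.4) finishes the proof. ∎

**Proof of Theorem 5.** Take $S=S_\alpha$ and $T=S_\beta$, and assume by symmetry that $p_0\le q_0$. Here (4.1) holds with $\rho<1/3$.

*Step 1: a deterministic bound.* Suppose $\Theta_0$ is supported on $S\times T$, and that $x_iy_j(\Theta_0)_{ij}\ge0$ there for some sign vectors $x,y$. We claim that, for any $\Gamma_0$,
$$AVB^T=0\ \text{ and }\ \|\Theta_0+\Gamma_0+V\|_1\le\|\Theta_0+\Gamma_0\|_1\quad\Longrightarrow\quad\|V\|_1\le(3+s_0^{1/4})\|\Gamma_0\|_1. \tag{A.5}$$
The norm hypothesis gives $x^TV_{S\times T}y+\|V_{out}\|_1\le2\|\Gamma_0\|_1$. Applying (4.3) to the outer product of the extensions of $x$ and $y$ gives $|x^TV_{S\times T}y|\le\|V_{out}\|_1/3$. Thus $\|V_{out}\|_1\le3\|\Gamma_0\|_1$.

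Next let $W=\mathrm{sign}(V_{S\times T})$, and take a row extension $Q$ with $|Q|_\infty\le\rho$. The admissible matrix $\binom I\Phi(W\ \ Q)$ has entries bounded by $\rho\sqrt{p_0}$ outside $S\times T$. By (4.3), $\|V_{S\times T}\|_1\le\sqrt{p_0}\|\Gamma_0\|_1$, and (A.5) follows.

*Step 2: limits of the Lasso.* Put $\Delta(M)=\|A(M-\Theta)B^T\|_F$. By the strong law, almost surely the loss in (2.1) is
$$\frac1n\sum_i\varepsilon_i^2+(1+o(1))\Delta(M)^2+o(1)\Delta(M),$$
with the $o(1)$ terms uniform in $M$. As $\lambda_n\to0$, for each estimator $\Delta$ converges to its infimum over the feasible set. In particular, $A\hat\Theta_{las}B^T\to A\Theta B^T$.

Let $\Theta^*$ be any matrix with $A\Theta^*B^T=A\Theta B^T$. Using pseudoinverses, we can choose $M_n\to\Theta^*$ with $AM_nB^T=A\hat\Theta_{las}B^T$. These two matrices have the same loss, so $\|\hat\Theta_{las}\|_1\le\|M_n\|_1$. The Lasso is therefore bounded, and each limit point is $\Theta^*+V$ with $AVB^T=0$ and $\|\Theta^*+V\|_1\le\|\Theta^*\|_1$. Taking $\Theta^*=\Theta$ and applying (A.5) proves (i).

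*Step 3: the example.* Let $r=p_0=q_0$, let $H$ be a Hadamard matrix of order $r/2$, and put
$$Z=\begin{pmatrix}H&-H\\-H&H\end{pmatrix}.$$
Its row and column sums vanish, and its operator norm is $\sqrt{2r}<r$. By (5.2), the identity (5.1) holds with $\tau=0$ and $\sum|w_l|\le2\sqrt2\,r^{3/2}$.

Apply Lemma 4 with $L=3$, $\ell=4$ and $s=s_0$, and let $U$ be the resulting null matrix. Let $\alpha\beta^T=J$, the matrix of ones on the leading $r\times r$ block, and let $\Gamma=-U_{out}$. By Lemma 4(a) and (c), $0<\|\Gamma\|_1\le46r^{3/2}$.

We have $\Theta+U=J+Z$, whose entries on the leading block are 0 and 2, half of each. Step 2 and (A.5), with $\Theta^*=\Theta_0=J+Z$ and $\Gamma_0=0$, give $\hat\Theta_{las}\to J+Z$. The limiting error is
$$\|U\|_1\ge r^2=\|J\|_1\ge\frac{s_0^{1/4}}{46}\|\Gamma\|_1 .$$

For the structured Lasso, note that $J$ is the leading singular component of $J+Z$, and its singular value $r$ is simple. By Lemma 4(a) and the Eckart–Young theorem, $AJB^T$ is the unique nearest matrix of rank at most one to $A\Theta B^T$. Hence $A\hat\Theta_{str}B^T\to(A\alpha)(B\beta)^T$.

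Factor $A\hat\Theta_{str}B^T=a_nb_n^T$, with $a_n\to A\alpha$ and $b_n\to B\beta$ in the ranges of $A$ and $B$. With $^+$ denoting the pseudoinverse, the rank-one matrices
$$M_n=\{\alpha+A^+(a_n-A\alpha)\}\{\beta+B^+(b_n-B\beta)\}^T$$
converge to $J$ and have the same loss as $\hat\Theta_{str}$. As in Step 2, $\hat\Theta_{str}$ is bounded, and each limit point is $J+V$ with $AVB^T=0$ and $\|J+V\|_1\le\|J\|_1$. By (A.5), $V=0$. The limiting error is therefore $\|\Gamma\|_1$. ∎

## References

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705-1732.

Cahill, J., Chen, X. and Wang, R. (2016). The gap between the null space property and the restricted isometry property. arXiv:1506.03040.

Cohen, A., Dahmen, W. and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* **22**, 211-231.

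Duarte, M. F. and Baraniuk, R. G. (2012). Kronecker compressive sensing. *IEEE Trans. Image Process.* **21**, 494-504.

Friedland, S., Li, Q. and Schonfeld, D. (2014). Compressive sensing of sparse tensors. *IEEE Trans. Image Process.* **23**, 4438-4447.

Goreinov, S. A., Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.* **261**, 1-21.

Grothendieck, A. (1953). Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo* **8**, 1-79.

Jokar, S. and Mehrmann, V. (2009). Sparse solutions to underdetermined Kronecker product systems. *Linear Algebra Appl.* **431**, 2437-2447.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* **31**, 16-30.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* **49**, 237-323.

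Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**, 2241-2259.

Roth, I., Flinth, A., Kueng, R., Eisert, J. and Wunder, G. (2018). Hierarchical restricted isometry property for Kronecker product measurements. arXiv:1801.10433.

Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267-288.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electron. J. Statist.* **3**, 1360-1392.

Zhao, J. and Leng, C. (2014). Structured Lasso for regression with matrix covariates. *Statist. Sinica* **24**, 799-814.
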